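\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

{\LARGE \flushleft On the Bijectivity Threshold of Randomly Weighted Encoders\par}
\vspace{8mm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
This paper determines how many encoding units a deep ReLU encoder with Gaussian weights needs in order to be bijective on $k$-dimensional data. The threshold is $4k$. When the widths $n_\ell$ start large and at first decrease slowly, the probability of being bijective on a $k$-dimensional polyhedron is asymptotically at least $\prod_\ell\PP(\Bin(n_\ell,1/2)\ge 2k+1)$, and at most the same product with $2k-2$. The first product is the exact limit for finite sets and for polyhedra that do not embed in $\R^{2k}$. For example, an encoder that drops one unit per layer keeps exponentially many points apart in a single ReLU with probability tending to $0.2887\ldots$. Two mechanisms are proved. The data collapse until almost no unit cuts them, which follows from an exact comparison between ReLU and dropout. They are also folded, so that even a flat cube needs about $2k$ active units.

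\section{Introduction}
An autoencoder can reconstruct its input only if the encoder keeps the data points apart. \citet{Huang2022} treats this bijective map as a basic property of an encoder, a network with strictly decreasing widths, and asks why it should hold even for random weights. Theorem 7 there says that a random unit separates a finite data set with probability one, provided that every point activates it. The proviso leaves out the zero output of a ReLU, which is where information is lost. This paper removes it and computes the probability.

Earlier results mostly concern networks that expand. For one Gaussian layer on $\R^k$, the problem was posed by \citet{Puthawala2022}. \citet{Maillard2023} predicted a sharp threshold near $6.698k$ units, and \citet{Xie2026} proved the variational formula for it. For several layers, \citet{Stojnic2024} bounds the necessary expansion from above for up to four layers, and notes that $2k$ active units suffice. \citet{Paleka2021} treats constant width and \citet{Cocola2022} allows contracting layers, both with widths that grow with the depth. The effect of depth on stable inversion is studied in \citet{Cost2026}. To our knowledge no sharp threshold was known beyond one layer, nor was it known whether about $2k$ active units are needed on flat data.

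Write $P_j=\prod_\ell\PP(\Bin(n_\ell,1/2)\ge j)$. For the deep encoders of definition \ref{d:enc} and every $k$-dimensional polyhedron, we prove that
\begin{equation}
P_{2k+1}-o(1)\le \PP(\text{the encoder is bijective})\le P_{2k-2}+o(1).
\end{equation}
Both sides pass from $0$ to $1$ when the last layer has about $4k$ units. The lower bound is uniform over data with exponentially many pieces, and allows $k$ to be proportional to the first width.

\subsection{Research Methodology}
A union bound over the data asks every layer to be wide compared with their metric complexity, so it cannot reach the narrow end of an encoder. We follow instead the Gaussian width of the data from layer to layer. Earlier estimates let it grow at each layer \citep{Giryes2016,Dirksen2022}. We show that it does not grow in expectation, and then that it strictly decreases. For the converse we look for a piecewise linear version of the cross-cap singularity of \citet{Whitney1944}.

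\subsection{Arrangements and Contributions}
Section 2 sets up the model and compares a ReLU layer with a linear layer under dropout (theorem \ref{t:comp}). Section 3 proves the collapse of the data (theorem \ref{t:collapse}). Section 4 proves that flat data are folded (theorem \ref{t:fold}).

Section 5 contains the main result (theorem \ref{t:main}), the threshold $4k$ (corollary \ref{c:threshold}) and the exact limit law (corollary \ref{c:law}). Section 6 discusses what remains open.

\subsection{Several Notes}
\begin{itemize}
\item[1.] The function $\sigma(s)=\max\{0,s\}$ acts entrywise. Gaussian vectors and matrices have independent standard entries unless rescaled. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. In sections 3 to 5, the widths $n$ and $N$ are sufficiently large.
\item[2.] We use Gaussian concentration and the inequalities of Bernstein, Chevet and Efron--Stein in their usual forms.
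\item[3.] Let $(\xi_u)_{u\in T}$ be a process on a bounded Euclidean set, with sub-Gaussian norms $\|\xi_u\|_{\psi_2}\le Cr$ and $\|\xi_u-\xi_v\|_{\psi_2}\le C|u-v|$. Let $s\ge N^{-1/2}$ and $q=w(T)/\sqrt N+rs$, with $w$ as in definition \ref{d:width}. For $N$ independent copies, with probability at least $1-e^{-s^2N}$,
\begin{equation}\label{e:quad}
\sup_{u\in T}\Big|\frac1N\sum_{i}\xi_{u,i}^2-\E\xi_u^2\Big|\le C(rq+q^2).
\end{equation}
This is theorem 5.5 of \citet{Dirksen2015} together with the majorizing measure theorem.
\item[4.] Let $x,y$ be unit vectors at angle $\theta$. Let $R$ exchange them and vanish on their orthogonal complement. For Gaussian $g$ \citep{Cho2009,Hand2019},
\begin{align}
2\,\E\big[\one_{\ip gx>0}\one_{\ip gy>0}\,gg^T\big]&=(1-\theta/\pi)I+(\sin\theta/\pi)R,\label{e:matrix}\\
2\,\E\big[\sigma(\ip gx)\sigma(\ip gy)\big]&=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi.\label{e:kernel}
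\end{align}
\end{itemize}

\section{Encoder with Random Weights}
\begin{dfn}\label{d:enc}
A random encoder with widths $m>n_1>\cdots>n_L=n_e$ is the map $f_L$, where $f_0(x)=x$, $f_\ell(x)=\sigma(W_\ell f_{\ell-1}(x))$, and the $W_\ell$ are independent Gaussian matrices. Put $n=n_1$ and $t=\lceil n^{2/3}\rceil$. The encoder is deep if $L>t$ and $n_t\ge n/2$. The full funnel is the encoder with $n_\ell=m-\ell$.
\end{dfn}

The widths after layer $t$ may decrease in any way. By homogeneity, the variances of the weights do not matter. A data set is a compact set $D\subset\R^m\setminus\{0\}$ with at least two points, and $D_\ell=f_\ell(D)$. The encoder is \emph{bijective} if $f_L:D\to D_L$ is.

\subsection{Geometric Knowledge}
\begin{dfn}\label{d:width}
The Gaussian width of a bounded set $T$ is $w(T)=\E\sup_{u\in T}\ip gu$. The conic width of $D$ is $w_c(D)=w(\{x/|x|:x\in D\}\cup\{0\})$.
\end{dfn}

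\noindent
\textbf{Example.} We will assume $w_c(D)\le c_0\sqrt n$. This holds if $D$ lies in a subspace of dimension $cn$, a quantitative form of the embedding condition of \citet{Huang2022}. It also holds in a union of $e^{cn}$ such subspaces, and so for any $e^{cn}$ points. A Gaussian bias in the first layer amounts to appending a constant coordinate $b$ to the data. If $D$ has radius $r$, the conic width then is at most $1+r\sqrt m/b$. So for $n\ge m/2$ and $b\ge Cr$, every such $D$ qualifies.

\begin{dfn}
A unit with weight vector $g$ is open on a set $Y$ if $\ip gy>0$ on $Y$, and silent if $\ip gy\le0$ on $Y$. It cuts $Y$ if $\ip gy$ takes both signs. The probability that a Gaussian unit cuts $Y$ is denoted by $\kappa(Y)$.
\end{dfn}

If $Y\ne\{0\}$, a Gaussian unit is silent with probability $(1-\kappa(Y))/2$. If $0\notin Y$, it is open with the same probability, because the boundary of a convex cone has measure zero.

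The next lemma is the usual generic projection argument \citep{Sauer1991}.

\begin{lem}\label{l:dim}
Let $Y$ have upper box dimension at most $k$, and let $W$ be Gaussian. Almost surely, if every point of $Y$ activates at least $2k+1$ units, then $y\mapsto\sigma(Wy)$ is injective on $Y$.
\end{lem}
\begin{proof}
Two points with the same image have the same values under $2k+1$ rows. So it suffices that each such submatrix $W'$ is almost surely injective on $Y$. The differences of points of $Y$ with length at least $\varepsilon$ are covered by $O(r^{-2k-1/2})$ balls of radius $r$. For fixed $K$ and $\varepsilon$, the event that $\|W'\|\le K$ and $\ker W'$ meets a given ball has probability $O(r^{2k+1})$. Let $r\to0$, then $K\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsection{Basic Principles}
\begin{lem}\label{l:four}
Let $A,u$ be bounded functions on a set, and $F(\lambda)=\sup(A+\lambda u)$. For $g,b\ge0$, let $S_1,\dots,S_4$ be the suprema of
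\[
A+(g-b)\sigma(u),\quad A-(g+b)\sigma(u),\quad A+g\sigma(-u),\quad A-g\sigma(-u).
\]
For every nondecreasing $\Phi$,
\[
\sum_{i=1}^4\Phi(S_i)\le\Phi(F(g-b))+\Phi(F(-g-b))+2\Phi(F(0)).
\]
\end{lem}
\begin{proof}
For $0\le\mu\le\lambda$ we have
\begin{equation}\label{e:maxmin}
\sup(A+\lambda\sigma(\pm u))=\max\{F(0),F(\pm\lambda)\},\qquad \sup(A-\lambda\sigma(\pm u))\le F(\pm\mu).
\end{equation}
Hence $S_2$ is at most the smaller of $F(0)$ and $F(-g-b)$. Since $F$ is convex, $S_3$ is at most the larger. If $g\ge b$, then $S_1$ is the larger of $F(0)$ and $F(g-b)$, and $S_4$ is at most the smaller. If $g<b$, then $S_1\le F(g-b)$ and $S_4\le F(0)$.
\end{proof}

\begin{thm}\label{t:comp}
Let $Y$ be compact and let $W$ be Gaussian with any number $N$ of rows. Let $g,\gamma$ be Gaussian vectors and let $\epsilon_i$ be uniform on $\{0,1\}$, all independent. Then $\sup_{y\in Y}\ip g{\sigma(Wy)}$ is stochastically dominated by $(\sum_i\epsilon_ig_i^2)^{1/2}\sup_{y\in Y}\ip\gamma y$. Consequently
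\begin{equation}\label{e:mono}
\E\,w(\sigma(WY))\le\sqrt{N/2}\;w(Y),\qquad \E\,\kappa(\sigma(WY))\le\kappa(Y).
\end{equation}
\end{thm}
\begin{proof}
Condition on everything except the signs of $g_i$ and of the row $W_i$. By lemma \ref{l:four} with $b=0$, replacing $g_i\sigma(\ip{W_i}y)$ by $\epsilon_ig_i\ip{W_i}y$ makes the supremum stochastically larger. Do this for each $i$, and note that $\sum_i\epsilon_ig_iW_i$ has the law of $(\sum_i\epsilon_ig_i^2)^{1/2}\gamma$. Taking expectations gives the first inequality.

For the second, let $\rho(Y)$ be the probability that a Gaussian unit is not silent, so that $\kappa(Y)=2\rho(Y)-\one_{Y\ne\{0\}}$. Assume $Y\ne\{0\}$ and put $Y'=\sigma(WY)$. The domination gives $\E\rho(Y')\le(1-2^{-N})\rho(Y)$, while $\PP(Y'\ne\{0\})\ge1-2^{-N}$. Thus $\E\kappa(Y')\le(1-2^{-N})\kappa(Y)$.
\end{proof}

\begin{rmk}
Treating one sign at a time follows the contraction principle of \citet{Ledoux1991}, which here would lose a factor $\sqrt2$ per layer. For the Jacobian at a single input, the relation between ReLU and dropout is an identity of \citet{Hanin2020}.
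\end{rmk}

\section{Collapse Mechanism}
By theorem \ref{t:comp}, $\kappa(D_\ell)$ is a supermartingale for any widths. This section shows that the first $t$ layers make it small.

\subsection{One Layer}
\begin{dfn}
Let $e$ be the direction of a chosen base point of a compact set $Y$, and suppose that $\ip ey>0$ on $Y$. The section of $Y$ is $H=\{y/\ip ey-e:y\in Y\}\subset e^\perp$. Its radius is $\max_{h\in H}|h|$. After a layer, the base point is replaced by its image.
\end{dfn}

In this subsection $W$ has $N$ rows, $\omega_0$ is a small absolute constant, and
\begin{equation}\label{e:thin}
w:=w(H)\le\omega\sqrt N,\qquad \max_{h\in H}|h|\le d:=\omega^{2/5},\qquad N^{-0.55}\le\omega\le\omega_0.
\end{equation}
The vector $z=We$ is independent of the vectors $Wh$. With an independent Gaussian $g$, put
\[
\Delta(h)=\sigma(z+Wh)-\sigma(z),\quad \beta=w\sqrt{2/N},\quad X=\sup_{h\in H}\ip{g-\beta\sigma(z)}{\Delta(h)}.
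\]
The term with $\beta$ will account for the division in the definition of the next section.

\begin{lem}\label{l:gain}
We have $\E X\le w\sqrt{N/2}-cw^2+C\omega^{2.3}N$.
\end{lem}
\begin{proof}
Put $\tau=\omega^{1/5}$, and call row $i$ central if $|z_i|\le\tau$.

\textbf{Step 1}: If $z_i>0$ then $\Delta_i(h)\ge\ip{W_i}h$. So deleting the terms $-\beta\sigma(z_i)\Delta_i(h)$ of the central rows lowers $\E X$ by at most $\beta w\sqrt{\tau^3N}\le2\omega^{2.3}N$. The coefficient $c_i$ of row $i$ is now $g_i$ if it is central, and $g_i-\beta\sigma(z_i)$ otherwise.

Replacing $\Delta_i(h)$ by $\one_{z_i>0}\ip{W_i}h$ cannot decrease the expected supremum. This is lemma \ref{l:four}, averaged over the signs of $g_i$ and $W_i$, with $u=\mathrm{sign}(z_i)(z_i+\ip{W_i}h)$ and $b=0$ or $b=\beta|z_i|$. The subtracted term $c_i\sigma(z_i)$ is the same on both sides. When all rows are replaced, the expectation is
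\[
w\,\E\Big(\sum_{z_i>0}c_i^2\Big)^{1/2}\le w\sqrt{(1+\beta^2)N/2}\le w\sqrt{N/2}+C\omega^3N.
\]
We replace the central rows last. It suffices to show that they raise the expectation by at least $cw^2-C\omega^4N$.

\textbf{Step 2}: Condition on the set $I$ of central rows and on $(z_i,g_i)$ for $i\notin I$. The rows outside $I$ now sum to $S\ip\gamma h$, with $\gamma$ Gaussian and $S$ fixed. With probability at least $1/2$, we have $\tau N/2\le|I|\le\tau N$ and $N/4\le S^2\le N$. Assume this.

Consider one central row, with data $z_i$, $W_i$ and $a=|g_i|$. Let $A'(h)$ be the current sum of the other central rows, and put
\[
\varphi(v)=\sup_{h\in H}(A'(h)+\ip vh),\qquad G(\lambda)=\varphi(S\gamma+\lambda W_i).
\]
The convex function $G$ is independent of $z_i$, and the function of lemma \ref{l:four} is $F(\lambda)=G(\lambda)+\lambda z_i$. Equation \ref{e:maxmin} also gives $S_4\le F(a/2)$. So the two sides of that lemma, with $\Phi$ the identity, differ by at least
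\begin{equation}\label{e:tent}
\big(\min\{F(0),F(a)\}-F(a/2)\big)_+=\big(\Gamma-a|z_i-z_*|/2\big)_+,
\end{equation}
where $\Gamma=(G(0)+G(a))/2-G(a/2)\ge0$ and $z_*=(G(0)-G(a))/a$.

Fix $a\in[1,2]$, and let $V$ be the larger of $|G(a)-G(0)|$ and $|G(a/2)-G(0)|$. Then $|z_*|\le V$ and $\Gamma\le3V/2$. The density of $z_i$ is at least $1/(3\tau)$ on $[-\tau,\tau]$. Hence, when $V\le\tau/3$, the mean of equation \ref{e:tent} over $z_i$ is at least $\Gamma^2/(3\tau)$.

\textbf{Step 3}: We show $\E\Gamma\ge cw/\sqrt N$. The function $\psi(s)=\E\varphi(s\gamma)$ is convex. Since $A'$ has mean zero, $\psi(S)\ge Sw$. Replacing the remaining central rows gives $\psi(0)\le\sqrt{|I|}\,w\le Sw/2$. So $\psi$ has slope at least $w/2$ on $[S,\infty)$. Now $\E G(\lambda)=\psi(s_\lambda)$ with $s_\lambda=\sqrt{S^2+\lambda^2}$, and $(s_0+s_a)/2-s_{a/2}\ge1/(10S)$. By convexity, $\E\Gamma\ge w/(20S)$.

\textbf{Step 4}: We show $\E V^{10}\le Cd^{10}$, by the rotation argument of Maurey and \citet{Pisier1986}. Work in $e^\perp$ and put $\gamma_\theta=\gamma\cos\theta+W_i\sin\theta$. For $0\le\lambda\le2$ we have $G(\lambda)=\varphi(s_\lambda\gamma_\alpha)$ with $0\le\alpha\le2/S$. The function $\varphi$ is $d$-Lipschitz, and the derivative $\dot\gamma_\theta$ is independent of $\gamma_\theta$. Therefore
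\[
\varphi(S\gamma_\alpha)-\varphi(S\gamma)=S\int_0^\alpha\ip{\nabla\varphi(S\gamma_\theta)}{\dot\gamma_\theta}\,d\theta
\]
has $L^{10}$ norm at most $Cd$. Changing $S\gamma_\alpha$ to $s_\lambda\gamma_\alpha$ changes $\varphi$ by at most $(2/S)\sup_h|\ip{\gamma_\alpha}h|$. As $0\in H$, this has $L^{10}$ norm at most $C(w+d)/S\le Cd$.

It follows that $\E[\Gamma\one_{V>\tau/3}]\le Cd^{10}/\tau^9\le C\omega^2$. By steps 2 and 3 and Jensen's inequality, each central row raises the expectation by at least $(c/\tau)(cw/\sqrt N-C\omega^2)_+^2$. There are at least $\tau N/2$ such rows.
\end{proof}

\begin{lem}\label{l:drift}
Under equation \ref{e:thin} there is an event $\mathcal G$, of probability at least $1-2\exp(-\omega^{1.6}N)$, on which $\sigma(WY)$ has a section $H'$ of radius at most $d(1-cd)$. With $\mu=w-cw^2/\sqrt N+C\omega^{2.1}\sqrt N$, we have
\[
\E[w(H')\one_{\mathcal G}]\le\mu,\qquad \PP\big(\mathcal G,\ w(H')>\mu+s\big)\le Ce^{-cs^2}\quad(s\ge0).
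\]
\end{lem}
\begin{proof}
Apply equation \ref{e:quad} with $s=\omega^{0.8}$ to $\sigma(z_i+\ip{W_i}h)$, with $r=1$, and to $\Delta_i(h)$, with $r=d$. On the resulting event $\mathcal G$, equation \ref{e:kernel} gives, uniformly in $h$,
\begin{align*}
(2/N)|\sigma(z+Wh)|^2&=1+O(\omega^{0.8}),\\
(2/N)|\Delta(h)|^2&=|h|^2-(2/\pi)(|h|-\arctan|h|)+O(\omega^{1.4})\le d^2-cd^3.
\end{align*}
Let $e'=\sigma(z)/|\sigma(z)|$. By polarization,
\[
b(h):=\ip{e'}{\sigma(z+Wh)}=\sqrt{N/2}\,(1+O(\omega^{0.8})).
\]
The section $H'$ is the projection of $\{\Delta(h)/b(h)\}$ onto $e'^\perp$. This gives the bound on its radius.

Put $Z=X-\beta|\sigma(z)|^2=\sup_h\big(\ip g{\Delta(h)}-\beta|\sigma(z)|b(h)\big)$. On $\mathcal G$, with $\varepsilon=C\omega^{0.8}$,
\begin{equation}\label{e:ratio}
\ip g{\Delta(h)}/b(h)\le\beta|\sigma(z)|+\sqrt{2/N}\,(Z+\varepsilon|Z|).
\end{equation}
Here $\E\beta|\sigma(z)|\le w$, and $\E Z\le-cw^2+C\omega^{2.3}N$ by lemma \ref{l:gain}. For the variance, resample one row, evaluate at the old maximizer, and use $|\Delta_i(h)|\le|\ip{W_i}h|$. The Efron--Stein and Chevet inequalities give
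\[
\mathrm{Var}\,X\le2\,\E\big[\max_i(g_i-\beta\sigma(z_i))^2\sup_h|Wh|^2\big]+CNd^2\le CNd^2\log N.
\]
The same bound holds for $Z$. Since $\omega\ge N^{-0.55}$, we get $\varepsilon\sqrt{\mathrm{Var}\,Z}\le C\omega^{2.1}N$. Also $\E Z^2\le CN^2$, so the complement of $\mathcal G$ contributes a negligible amount. A projection does not increase the Gaussian width, and equation \ref{e:ratio} proves the bound in expectation.

Between two matrices of $\mathcal G$, each point of $H'$ moves by at most $C/\sqrt N$ times their distance. So $w(H')$ is $C$-Lipschitz on $\mathcal G$. A $C$-Lipschitz extension to all matrices has mean at most $\mu+C$, and Gaussian concentration gives the last claim.
\end{proof}

\subsection{Many Layers}
Fix a base point in $D$. Call $D_\ell$ \emph{$\omega$-thin} if it has a section $H_\ell$ with $w(H_\ell)\le\omega\sqrt n/2$ and radius at most $\omega^{2/5}$. For $n^{-0.54}\le\omega\le\omega_0$, lemma \ref{l:drift} then applies to a next layer with between $n/2$ and $n$ units.

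\begin{lem}\label{l:start}
For each $\omega\in(0,\omega_0]$ there are $b$ and $c_\omega>0$ with the following property. If the encoder is deep and $w_c(D)\le c_\omega\sqrt n$, then, except with probability exponentially small in $n$, the set $D_b$ is $\omega$-thin, and $0\notin D_\ell$ and $w_c(D_\ell)\le\omega\sqrt n/4$ for all $\ell\le b$.
\end{lem}
\begin{proof}
Suppose $w_c(D_\ell)\le\varepsilon\sqrt n$ for a small constant $\varepsilon$. Let $T$ be the set of directions of $D_\ell$, and let the next matrix $W$ have $N$ rows. Apply equation \ref{e:quad} to $\sigma(\ip{W_i}u)$ and to the differences of two such variables. Except with exponentially small probability, $|\sigma(Wu)|\ge\sqrt N/2$ on $T$, and every new cosine is within $C\varepsilon$ of equation \ref{e:kernel}. In that case
\[
w_c(D_{\ell+1})\le(2/\sqrt N)\,w\big(\sigma(W(T\cup\{0\}))\big).
\]
The right side is $2$-Lipschitz in $W$ and has mean at most $\sqrt2\,\varepsilon\sqrt n$, by equation \ref{e:mono}. So it is at most $2\varepsilon\sqrt n$, except with exponentially small probability.

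The right side of equation \ref{e:kernel} increases with $\cos\theta$, and exceeds $\cos\theta$ by a positive constant when $\theta\ge\omega^{2/5}/2$. Hence some $b=b(\omega)$ layers bring all angles below $\omega^{2/5}/2$, provided that $2^bc_\omega$ is small enough. Finally $w(H_b)\le2w_c(D_b)$.
\end{proof}

\begin{thm}\label{t:collapse}
There is an absolute constant $c_0>0$ with the following property. Let the encoder be deep, let $w_c(D)\le c_0\sqrt n$, and put $\delta=n^{-c_0}$. With probability at least $1-\delta$, every point of $D$ activates at least $n/5$ units in each of the first $t$ layers, and $\kappa(D_\ell)\le\delta$ for all $\ell\ge t$.
\end{thm}
\begin{proof}
\textbf{Step 1}: Apply lemma \ref{l:start} with a small absolute constant $\omega_*$. Suppose $D_\ell$ is $\omega$-thin with $n^{-0.1}\le\omega\le\omega_*$. By lemma \ref{l:drift} with $s=\omega^{2.1}\sqrt n$, the set $D_{\ell+1}$ is $\omega(1-c\omega)$-thin, except with probability $\exp(-\sqrt n)$. After $Cn^{0.1}$ layers the data are $n^{-0.1}$-thin.

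\textbf{Step 2}: Suppose $D_\ell$ is $\alpha$-thin with $n^{-0.53}\le\alpha\le n^{-0.1}$, and put $J=\lceil\alpha^{-1.04}\rceil$. We claim that $D_{\ell+2J}$ is $\alpha^{1.01}$-thin, except with probability $C\alpha^{0.01}$.

For the first $J$ layers, use lemma \ref{l:drift} with $\omega=\alpha^{0.99}$. For the next $J$ layers, lower $\omega$ to $\alpha^{1.01}$ as fast as the bound on the radius allows, and then keep it there. The descent takes at most $C\alpha^{-0.41}<J$ layers. Let $x_j=w(H_{\ell+j})/\sqrt n$. Abort if $\mathcal G$ fails, if $x_j>\alpha^{0.99}/2$ for some $j<J$, or if $x_j>\alpha^{1.01}/2$ for some $j\ge J$. Set $x_j=0$ from a failure of $\mathcal G$ onward, and from the step after an excess onward. Then
\begin{equation}\label{e:super}
\E[x_{j+1}\mid\text{past}]\le x_j-cx_j^2+C\alpha^{2.079}.
\end{equation}
In particular, $x_j+C\alpha^{2.079}(2J-j)$ is a nonnegative supermartingale. By the maximal inequality, an excess with $j<J$ has probability at most $C\alpha/\alpha^{0.99}$. By Jensen's inequality, the means $\E x_j$ also satisfy equation \ref{e:super}, so
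\[
\E x_J\le C(1/J+\alpha^{2.079/2})\le C\alpha^{1.039}.
\]
Thus an excess with $j\ge J$ has probability at most $C\alpha^{1.039}/\alpha^{1.01}$. The failures of $\mathcal G$ are negligible, and the claim follows.

\textbf{Step 3}: A bounded number of repetitions of step 2 makes the data $n^{-0.53}$-thin at a deterministic layer $\ell_0\le Cn^{0.56}<t$, except with probability $Cn^{-0.001}$. A unit $g$ can cut the data only if $|\ip ge|\le\sup_h|\ip gh|$. Hence $\kappa(D_{\ell_0})\le2w(H_{\ell_0})\le n^{-0.03}$. By equation \ref{e:mono} and the maximal inequality, $\kappa(D_\ell)\le n^{-0.01}$ for all $\ell\ge\ell_0$, except with probability $n^{-0.02}$.

It remains to count active units. Before $\ell_0$ we have $w_c(D_\ell)\le\omega_*\sqrt n$, since $w_c(D_\ell)\le w(H_\ell)+1$ whenever the section exists. Apply equation \ref{e:quad} to $\min\{1,10\sigma(\ip{W_i}u)\}$ on the set of directions $u$. Its square has mean above $0.45$, so each point activates at least $40\%$ of the next layer. From $\ell_0$ to $t$, inductively, at least $40\%$ of the units are open. Both statements fail with exponentially small probability.
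\end{proof}

\section{Folding Mechanism}
A linear map needs only rank $k$ to be injective on a flat $k$-dimensional set. This section shows that after $t$ random ReLU layers, rank $2k-1$ is too small.

\begin{dfn}
The effective dimensionality $r_*$ of the encoder is the least number of units of a layer $\ell>t$ that are not silent on $D_{\ell-1}$. A tangent $k$-disc is a flat $k$-dimensional ball whose directions are orthogonal to its center $p\ne0$.
\end{dfn}

Here $k\ge1$, $|p|$ and the radius of the disc are fixed as $n\to\infty$, and constants may depend on them. An event is \emph{overwhelming} if it fails with probability smaller than every fixed power of $1/n$.

\subsection{Preliminaries}
The first lemma uses the sign argument of \citet{Hanin2020}.

\begin{lem}\label{l:row}
For any sequence of independent Gaussian ReLU layers, the row space of the Jacobian at a fixed input $u\ne0$ has a rotation-invariant law that does not depend on $u$.
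\end{lem}
\begin{proof}
Use induction on the number of layers. Let $W$ be the first matrix and $\Lambda$ the diagonal matrix marking its active units. The row space is $W^T\Lambda R'$, where $R'$ is that of the later layers. By induction we may take $R'$ rotation invariant and independent of $W$; when $\Lambda=0$, its value is irrelevant. For an independent diagonal matrix $\Sigma$ of random signs, the row space therefore has the law of $(\Sigma W)^T\Lambda R'$. The matrix $\Sigma W$ is Gaussian and independent of $\Lambda$.
\end{proof}

The decay of the angle in the next proof is familiar at infinite width \citep{Hayou2019}.

\begin{lem}\label{l:pair}
Let $x,y$ be unit vectors whose angle $\theta_0$ lies in $[cn^{-0.6},Cn^{-0.01}]$. Let $a,b$ be unit vectors with $|\ip ax|,|\ip by|\le n^{-c}$. Pass $x,y$ through $t-2$ layers, each with some number $N\in[n/2,n]$ of units and weight variance $2/N$. Carry $a$ and $b$ by the Jacobians at $x$ and at $y$. With overwhelming probability, the final $a,b$ have lengths $1+O(n^{-c'})$, and their inner product and their projections onto the plane of the final $x,y$ are $O(n^{-c'})$, for some $c'>0$.
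\end{lem}
\begin{proof}
Rescale $x,y$ to unit length after each layer. Let $\theta$ be their angle, $s=|y-x|$ and $v=(y-x)/s$. Stop if $\theta>n^{-0.005}$ or if $|a|$ or $|b|$ exceeds $2$.

Let $X,Y,a',b'$ be the images of $x,y,a,b$ under one layer, and $Z=(Y-X)/s$. Each entry of the Gram matrix of $X,Z,a',b'$ is an average of $N$ independent variables of bounded sub-exponential norm. By equation \ref{e:matrix}, the lengths squared and the products $\ip ax,\ip by$ are preserved in mean, and
\begin{align*}
\E|Z|^2&=1-2\theta/(3\pi)+O(\theta^2),\\
\E\ip{a'}Z&=(1-\theta/\pi)\ip av+O(\theta^2),\\
\E\ip{a'}{b'}&=(1-\theta/\pi)\ip ab+O\big(\theta(|\ip ax|+|\ip av|)\big).
\end{align*}
The rescaled images satisfy
\[
\frac{y'-x'}s=\frac Z{|Y|}-\frac{2\ip XZ+s|Z|^2}{|X||Y|(|X|+|Y|)}\,X,\qquad Y=X+sZ.
\]
So $s'/s$ and the new inner products are smooth functions of the Gram matrix near its mean, uniformly in $s$. Taylor expansion gives
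\begin{align}
\log s'&=\log s-\theta/(3\pi)+O(\theta^2)+\xi,\label{e:r1}\\
\ip{a'}{v'}&=(1-2\theta/(3\pi))\ip av+O(\theta^2)+\xi,\label{e:r2}\\
\ip{a'}{b'}&=(1-\theta/\pi)\ip ab+O\big(\theta(|\ip ax|+|\ip av|)\big)+\xi.\label{e:r3}
\end{align}
Equation \ref{e:r2} holds for $b$ too, and $|a|^2,|b|^2,\ip ax,\ip by$ change only by a term $\xi$. Each $\xi$ stands for a centered sub-exponential average, plus a remainder that is $O(n^{-1}\log^2n)$ with overwhelming probability. Since $\sqrt{t/n}\asymp n^{-1/6}$, Bernstein's inequality for martingales shows that all partial sums of these terms are $O(n^{-1/7})$, with overwhelming probability.

Remove the partial sums from $\log s$ in equation \ref{e:r1}. The reciprocal of the corrected $s$ then grows by an amount between $c$ and $C$ at each layer. Hence $\theta_\ell\asymp1/(\ell+1/\theta_0)$, the process never stops, and $\sum\theta_\ell^2=O(n^{-0.01})$.

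Summation by parts shows that a recursion $q_{\ell+1}=(1-\lambda_\ell)q_\ell+\zeta_\ell$, with $0\le\lambda_\ell\le1$ and partial sums of $\zeta$ bounded by $\varepsilon$, satisfies $|q_\ell|\le|q_j|\prod_{j\le i<\ell}(1-\lambda_i)+C\varepsilon$. The angles up to layer $n^{0.64}$ sum to at least $c\log n$. So by equation \ref{e:r2}, $\ip av$ and $\ip bv$ are polynomially small from that layer on. The remaining angles sum to $\Theta(\log n)$, so by equation \ref{e:r3} the final $\ip ab$ is polynomially small too.
\end{proof}

\subsection{Overlapping Points}
\begin{thm}\label{t:fold}
If the encoder is deep and $D$ contains a tangent $k$-disc, then the probability that the encoder is bijective and $r_*\le2k-1$ tends to $0$ as $n\to\infty$.
\end{thm}
\begin{proof}
Rescale layers $2,\dots,t-1$ as in lemma \ref{l:pair}. Let $B$ be the concentric disc of radius $n^{-0.01}$. We restrict $W_1$ to the span of $B$, which has dimension $k+1$.

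\textbf{Step 1}: We find many corners in the first layer. Choose $cn^{0.59k}$ points in the inner half of $B$, at mutual distances at least $3n^{-0.6}$. Fix one of them and an index $i\le k$. With probability at least $cn^{-0.6}$, a row has absolute value at most $n^{-0.6}/(2k)$ at this point, and its gradient along $B$ is within $1/(2k)$ of the $i$th coordinate vector. So with probability $1-o(1)$ such rows exist for all points and all $i$. The $k$ rows of a point have a common zero $x\in B$ within $n^{-0.6}$ of it, which we call a corner. Almost surely no other row vanishes there.

The rows that change sign on $B$ have total squared norm of mean $O(n^{0.99})$. The rows active at $p$ form $\sqrt{n/2}$ times an isometry, up to relative error $O(n^{-0.4})$, with probability $1-o(1)$. Hence, with probability $1-o(1)$, the map $\sqrt{2/n}\,f_1$ on the cone over $B$ is a linear isometry plus an $n^{-c}$-Lipschitz map. Fix $W_1$ with these properties. The angles between the images of the corners then lie in $[cn^{-0.6},Cn^{-0.01}]$.

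\textbf{Step 2}: Near a corner $x$, use the values $u_1,\dots,u_k$ of its rows as coordinates on $B$. Then
\[
f_1=f_1(x)+Mu+\sum_{i=1}^k\sigma(u_i)e_i,
\]
where the $e_i$ are the coordinate vectors of these $k$ units. The matrix $M$ has singular values of order $\sqrt n$, and its range is orthogonal to the $e_i$. The $2k$-dimensional space $E_x$ spanned by both is orthogonal to the direction of $f_1(x)$ up to $O(n^{-c})$. Consider the cone
\[
K_x=\Big\{Mv+\sum_i\lambda_iv_ie_i:\ v\ne0,\ \lambda\in[0,1]^k\Big\}\subset E_x.
\]
Each short vector of $K_x$ is the difference of the values of $f_1$ at two distinct points $u,u'$ near $x$. Indeed, take $u-u'=v$, with a fraction $\lambda_i$ of the segment between $u_i$ and $u_i'$ on the positive side.

Let $p_x$ be the probability that a uniform line of $E_x$ meets $K_x$. Taking $v\in[n^{-1/2},2n^{-1/2}]^k$ gives a bounded part of $K_x$ of volume at least $cn^{-k/2}$. Hence
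\begin{equation}\label{e:many}
p_x\ge cn^{-k/2},\qquad \sum_xp_x\ge cn^{0.09k}.
\end{equation}

\textbf{Step 3}: Almost surely the layers after the first are linear near $f_1(x)$. Let $A_x$ be the Jacobian of layers $2,\dots,t-1$, restricted to $E_x$. Let $R_x$ be the row space of the Jacobian of the layers after $t$, at $f_t(x)$, so that $\dim R_x\le r_*$. With overwhelming probability $x$ activates at least $n/8$ units of layer $t$, and we discard the other case.

If $\dim R_x\le2k-1$, extend $R_x$ to dimension $2k-1$ by independent Gaussian vectors. Otherwise replace it by the span of $2k-1$ such vectors. Project the result onto the coordinates of layer $t$ that are active at $x$, and call this space $U_x$. It depends on $W_t$ only through $W_tf_{t-1}(x)$. By lemma \ref{l:row}, given $W_1,\dots,W_t$, it is a uniform $(2k-1)$-dimensional subspace of the active coordinates.

Let the rows of $\Pi_x$ be an orthonormal basis of $U_x$, and put $G_x=\Pi_xW_tA_x$, a $(2k-1)\times2k$ matrix. Let $\mathcal E_x$ be the event that $\ker G_x$ meets $K_x$. If $\mathcal E_x$ occurs and $r_*\le2k-1$, then the images in layer $t$ of two distinct points near $x$ differ by a vector orthogonal to $R_x$. These points have the same code. It therefore suffices to show that some $\mathcal E_x$ occurs with probability $1-o(1)$.

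\textbf{Step 4}: Fix corners $x\ne y$, and let $O$ be the plane of $f_{t-1}(x)$ and $f_{t-1}(y)$. The following two events are overwhelming. First, by lemma \ref{l:pair} and polarization, $A_x$ and $A_y$ are isometries with ranges orthogonal to each other and to $O$, up to $O(n^{-c})$. Second, $\Pi_xW_t$ and $\Pi_yW_t$ have norm at most $\log n$ on $O$, because $W_t$ has norm $O(\sqrt n)$ there and $U_x,U_y$ are each uniform.

Condition on all randomness except the restriction of $W_t$ to $O^\perp$. This determines $\Pi_x$, $\Pi_y$ and both events. On them, $(G_x,G_y)$ is a Gaussian vector of fixed dimension, with mean $o(1)$ and covariance $I+o(1)$. Its density is bounded above and below by $1+o(1)$ times centered Gaussian densities with covariance $(1\pm o(1))I$. The events $\mathcal E_x,\mathcal E_y$ are invariant under scaling, and the kernel of a Gaussian $(2k-1)\times2k$ matrix is a uniform line. The exceptional probabilities are negligible by equation \ref{e:many}. Thus, uniformly in $x\ne y$,
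\[
\PP(\mathcal E_x)=(1+o(1))p_x,\qquad \PP(\mathcal E_x\cap\mathcal E_y)=(1+o(1))p_xp_y.
\]
Since $\sum_xp_x\to\infty$, Chebyshev's inequality finishes the proof.
\end{proof}

\section{Probability of a Bijective Map}
\subsection{Main Results}
For $0\le q\le1$ put
\[
P_j(q)=\prod_{\ell=t+1}^L\PP(\Bin(n_\ell,q)\ge j).
\]
The widths are distinct integers, so the probabilities of the complementary events decay geometrically. For fixed $j$, it follows that $P_j(1/2\pm o(1))$ differs by $o(1)$ from the product $P_j$ of the introduction.

\begin{thm}\label{t:main}
Let the encoder be deep, let $w_c(D)\le c_0\sqrt n$, and put $\delta=n^{-c_0}$. Let $\mathcal B$ be the event that the encoder is bijective.
\begin{itemize}
\item[(a)] If $D$ has upper box dimension at most $k$, for an integer $k\le n/20$, then
\[
\PP(\mathcal B)\ge P_{2k+1}(1/2-\delta)-\delta.
\]
\item[(b)] If $D$ has no continuous injection into $\R^{j-1}$, then
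\[
\PP(\mathcal B)\le P_j(1/2+\delta)+\delta.
\]
\item[(c)] If $D$ contains a fixed tangent $j$-disc, then, as $n\to\infty$,
\[
\PP(\mathcal B)\le P_{2j}(1/2+\delta)+o(1).
\]
\end{itemize}
\end{thm}
\begin{proof}
\textbf{Part 1}. Call a layer $\ell>t$ acceptable if it has at least $2k+1$ open units, or if $\kappa(D_{\ell-1})>\delta$, or if $0\in D_{\ell-1}$. Given the earlier layers, the units are independent, so this has probability at least $\PP(\Bin(n_\ell,1/2-\delta)\ge2k+1)$. With probability at least $P_{2k+1}(1/2-\delta)-\delta$, all these layers are acceptable and the event of theorem \ref{t:collapse} holds. By induction, every point then activates at least $2k+1$ units in every layer. Lipschitz maps do not increase box dimension, so lemma \ref{l:dim} proves (a).

\textbf{Part 2}. When $\kappa(D_{\ell-1})\le\delta$, the units of layer $\ell$ are independently not silent with probability at most $1/2+\delta$. Successive conditioning and theorem \ref{t:collapse} give
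\[
\PP(r_*\ge j)\le P_j(1/2+\delta)+\delta.
\]
A bijective encoder injects $D$ continuously into $\R^{r_*}$, which proves (b). Theorem \ref{t:fold} gives (c).
\end{proof}

\begin{cl}\label{c:threshold}
Let $D$ be a fixed finite union of simplices that avoids the origin and has dimension $k$, and let $\varepsilon>0$. Consider deep encoders with $n\to\infty$ and $n_e$ fixed. Then
\begin{align*}
\liminf\PP(\mathcal B)&\ge1-C_\varepsilon e^{-c_\varepsilon k}&&\text{if } n_e\ge(4+\varepsilon)k,\\
\limsup\PP(\mathcal B)&\le C_\varepsilon e^{-c_\varepsilon k}&&\text{if } n_e\le(4-\varepsilon)k,
\end{align*}
where the constants depend only on $\varepsilon$.
\end{cl}
\begin{proof}
We may assume that $k$ is large. In the first case, Hoeffding's inequality bounds $1-P_{2k+1}$ by $\sum_{i\ge n_e}e^{-c_\varepsilon i}$, and (a) applies. In the second, take an interior point $p$ of a $k$-simplex of $D$. At least $k-1$ independent directions of the simplex are orthogonal to $p$, so (c) applies with $j=k-1$. The last factor of $P_{2k-2}$ is at most $e^{-c_\varepsilon k}$.
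\end{proof}

\begin{cl}\label{c:law}
Consider the full funnel with $k$ and $n_e$ fixed. Let $D$ have upper box dimension at most $k$, no continuous injection into $\R^{2k}$, and $w_c(D)\le c_0\sqrt n$. Uniformly over such $D$,
\begin{equation}
\lim_{m\to\infty}\PP(\mathcal B)=\prod_{i=n_e}^\infty\PP\big(\Bin(i,1/2)\ge2k+1\big).
\end{equation}
\end{cl}
\begin{proof}
Combine (a) with (b) for $j=2k+1$.
\end{proof}

\noindent
\textbf{Example.} Corollary \ref{c:law} with $k=0$ covers every set of between $2$ and $e^{cm}$ nonzero points. The limit is $\prod_{i\ge n_e}(1-2^{-i})$, which is $0.2887\ldots$ for $n_e=1$. The case $k=1$ covers nonplanar graphs. For every $k$, the $k$-skeleton of the simplex spanned by $2k+3$ coordinate vectors does not embed in $\R^{2k}$, by the theorem of van Kampen and Flores \citep{Matousek2003}. For this set, (a) and (b) give the threshold $4k$ even when $k$ grows in proportion to $n$, with $k\le cn$.

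\subsection{Comparison with Shallow and Linear Encoders}
A single Gaussian layer with $n_e$ units sends each of $Q$ orthonormal points to zero independently with probability $2^{-n_e}$. It therefore needs $n_e\ge\log_2Q-O(1)$. In a deep encoder this cost is paid by the wide layers, and the number of encoding units does not depend on $Q$.

Activation depends only on the direction of the input, so the proof of (a) also covers a whole subspace of dimension $k\le cn$. A deep encoder thus ends in about $4k$ units, where one layer needs about $6.698k$. An encoder of linear units needs only $k$ on such data. The factor $4$ has two sources: half of the units are silent (theorem \ref{t:collapse}), and the folded data need twice their dimension (theorem \ref{t:fold}).

\section{Discussion}
\citet{Huang2022} suggested that bijective maps arise easily from random weights. Theorem \ref{t:main} confirms this for deep ReLU encoders with no assumption on the activation pattern, and gives the number of encoding units at which it stops being true. That number depends on the data only through their dimension.

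Some questions remain. For a general polyhedron we locate the limit only between $P_{2k+1}$ and $P_{2k-2}$. We expect the first value, but rank $2k$ would require overlaps between distant points, which the local argument of section 4 does not find. That argument also keeps $k$ fixed while $n$ grows. Biases after the first layer are not treated, and nothing is claimed about the numerical stability of the decoder.

\end{document}
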